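# Size-Independent Stability and Parallel Policy Gradients for the Lossless Lorenz-96 System with Saturated Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-parallel policy-gradient method of Nguyen and Cui has convergence constants that do not depend on the horizon $T$. Its nonlinear test case is a lossless Lorenz-96 ring with a saturated damper at each of its $n$ sites, and there the guarantees deteriorate with $n$. We ask whether they must. Consider fully actuated lossless networks with nearest-neighbor couplings that grow at most like the $p$-th power of the state, $0\le p\le1$, on graphs whose balls of radius $R$ contain $O(R^d)$ sites. For initial states bounded at each site, we bound the peak amplitude and the settling time independently of $n$ and of the sampling period whenever $d(p+1)\le2$. The Lorenz-96 ring satisfies this condition with equality. Whenever $d(p+1)>2$, we construct smooth networks for which both quantities are of order $\sqrt n$ at sufficiently small sampling periods. Under the condition and a local smoothness assumption, which Lorenz-96 also satisfies, every component of the policy gradient can be computed to accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ rounds of associative scans and $O(nT\operatorname{polylog}(1/\varepsilon))$ work. A single dense scan costs $O(n^3T)$.

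**Keywords:** Lorenz-96 system, passivity-based control, saturation, networked systems, policy gradient, parallel computing.

## I. Introduction

Gauss–Newton (GN) iterations combined with associative scans evaluate a nonlinear recursion in parallel over time [2]. Nguyen and Cui [1] apply this technique to the tuning of feedback controllers. They derive horizon-independent convergence from global asymptotic stability and local exponential stability, and test the method on a lossless Lorenz-96 ring with saturated passivity-based control.

Their experiments suggest a second kind of uniformity. As the ring grows from $8$ to $128$ sites, the number of solver iterations increases only slightly, and the number of policy updates stays between $92$ and $96$ [1, Table IV]. The speedup nevertheless disappears, because a scan costs $O(n^3T)$. The theory does not explain the nearly constant counts. It rests on the decay of the Euclidean norm [1, Proposition 4.1], which starts at order $\sqrt n$ when each site has amplitude of order one.

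Removing this dependence on $n$ means ruling out a real mechanism. A lossless coupling may gather the energy of many sites at a few of them, where bounded actuators remove it slowly.

Other convergence analyses of parallel Newton methods assume bounds on Jacobian products or transition matrices [3], [4]. Diagonal and low-rank approximations have work linear in $n$ [5], [6], but the horizon-independent rate in [6] is local, linear, and conditional on the quality of the approximation. Scalable policy gradients on networks exploit the decay of influence with distance, which discounting supplies in [7], [8]. Our cost is undiscounted, and the closed loop is not a contraction. On the stability side, saturated damping of linear infinite-dimensional systems has been studied in energy norms [9]. Critical space dimensions are known for extended dissipative systems whose energy density is assumed to stay bounded [10], [11]. Here that boundedness is the main thing to be proved.

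In this paper, we compare transport with dissipation. Energy gathered from a distance $D$ has amplitude at most $a\sim D^{d/2}$. It moves at speed at most of order $a^p$ and is damped at a relative rate of order $1/a$. The damping per unit distance is therefore at least of order $D^{-d(p+1)/2}$, whose integral diverges exactly when $d(p+1)\le2$. The proof uses a local energy whose radius is chosen from the distance traveled, a device from the theory of infinite particle systems [12], [13].

The contributions are as follows.

1. For $d(p+1)\le2$, we prove stability in the maximum norm, uniformly in the network size and the sampling period (Theorem 3.1). For Lorenz-96 with initial amplitudes at most $\rho\ge1$, the peak and the settling time are at most $\exp(O(\rho^2))$ for every $n$.

2. We show that the condition is sharp for such uniform bounds over this class of networks (Theorem 3.2). Above the threshold, the Euclidean bounds of order $\sqrt n$ are attained. For couplings of linear growth, this already happens on the square grid.

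3. Under the condition and local smoothness, we prove that the policy gradient is exponentially local. This gives a time-parallel method with work linear in $n$, whose numbers of scans and of policy updates to approximate stationarity do not depend on the size, the horizon, or the sampling period (Section IV).

## II. Policy Optimization for Lossless Networks

Let the sites be the $n$ vertices of a connected graph with distance $\operatorname{dist}$. Write $x=(z_1,\dots,z_n)$ and $\|x\|_\infty=\max_i|z_i|$. The plant is $\dot x=W(x)x+u$. With sampling period $h$, the discretization and the policy of [1] give

$$
x_{k+1}=F(x_k,\theta):=U(x_k)\bigl(x_k+h\pi(x_k,\theta)\bigr), \tag{1}
$$

$$
U(x)=\bigl(I-\tfrac h2W(x)\bigr)^{-1}\bigl(I+\tfrac h2W(x)\bigr),\qquad
\pi_i(x,\theta)=-\bar u_i\tanh(\kappa_iz_i/\bar u_i).
$$

The parameters $\theta_i=(\kappa_i,\bar u_i)$ range over the box $\Theta$ given by $0<\kappa_{\min}\le\kappa_i\le\kappa_{\max}$ and $0<u_{\min}\le\bar u_i\le u_{\max}$. We assume $0<h\le1/\kappa_{\max}$ and put $\gamma:=\min\{\kappa_{\min},u_{\min}\}$, so that $h\gamma\le1$. Settling times refer to the physical time $hk$.

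The stage cost is $l(x,\theta)=h(\|x\|_2^2+r\|\pi(x,\theta)\|_2^2)$ with $r>0$. We write $\mathcal J_T=\sum_{k=0}^Tl(x_k,\theta)$ and $\mathcal J=\mathcal J_\infty$.

Fix real numbers $d\ge1$, $p\in[0,1]$, $\nu,K\ge1$, and a nondecreasing function $\bar K$. We use three assumptions.

**(A1)** Every ball of radius $R\ge1$ contains at most $\nu R^d$ sites.

**(A2)** $W$ is smooth and skew-symmetric, $W_{ij}=0$ unless $i$ and $j$ are adjacent, and $\sum_j|W_{ij}(x)|\le K(1+\|x\|_\infty)^p$ for all $i$.

**(A3)** $W(0)=0$. Each $W_{ij}$ depends only on the states within distance one of $i$ or $j$, and its first and second partial derivatives are bounded by $\bar K(\|x\|_\infty)$.

The lossless Lorenz-96 system is the ring with $W_{i,i+1}=-W_{i+1,i}=z_{i-1}$. For every $n\ge4$ it satisfies (A1)–(A3) with $d=p=1$, $\nu=3$, $K=2$, and $\bar K\equiv1$.

We record the effect of the controller. Since $s/(1+s)\le\tanh s\le s$ for $s\ge0$, the ratio $-\pi_i/z_i$ lies between $\gamma/(1+|z_i|)$ and $\kappa_{\max}$. Hence

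$$
|z_i+h\pi_i(x,\theta)|\le\exp\Bigl(-\frac{h\gamma}{1+\|x\|_\infty}\Bigr)|z_i|. \tag{2}
$$

## III. Size-Independent Stability

### A. Uniform Bounds for $d(p+1)\le2$

The first lemma is an estimate of Combes–Thomas type [14] for the Cayley transform.

**Lemma 3.1.** *Let $W$ be skew-symmetric and supported on the edges of the graph, with absolute row sums at most $\bar w$. Let $U=(I-\frac h2W)^{-1}(I+\frac h2W)$. Fix a site $i$ and $R\ge\max\{1,2h\bar w\}$, and let $\Lambda$ be diagonal with $\Lambda_{jj}=e^{-\operatorname{dist}(i,j)/R}$. Then*

$$
\|\Lambda(I-\tfrac h2W)^{-1}\Lambda^{-1}\|_2\le2,\qquad
\|\Lambda U\Lambda^{-1}\|_2\le e^{3h\bar w/R}.
$$

*Proof.* Each entry of $\Lambda W\Lambda^{-1}-W$ is at most $e^{1/R}-1\le2/R$ times the corresponding entry of $W$ in absolute value. By the Schur test, this matrix has norm at most $2\bar w/R$.

Put $Y=\frac h2\Lambda W\Lambda^{-1}$ and $\beta=h\bar w/R\le\frac12$. Skew-symmetry of $W$ gives $v^\top Yv\le\beta\|v\|_2^2$. Thus $\|(I-Y)v\|_2\ge\frac12\|v\|_2$, which proves the first bound.

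If $v'=(I-Y)^{-1}(I+Y)v$, then $v'-v=Y(v'+v)$. Multiplying by $(v'+v)^\top$ gives

$$
\|v'\|_2^2-\|v\|_2^2\le\beta(\|v'\|_2+\|v\|_2)^2.
$$

Therefore $\|v'\|_2\le\frac{1+\beta}{1-\beta}\|v\|_2\le e^{3\beta}\|v\|_2$. ∎

**Theorem 3.1.** *Assume (A1), (A2), and $d(p+1)\le2$. There is $c>0$, depending only on $d,p,\nu,K,\gamma$, with the following property. Let $\rho\ge1$ and $t_*:=\exp(c\rho^{p+1})$. For every $n$, every $h\le1/\kappa_{\max}$, every $\theta\in\Theta$, and every $\|x_0\|_\infty\le\rho$,*

$$
\|x_k\|_\infty\le t_*\quad(k\ge0),\qquad
\|x_k\|_\infty\le e^{-\gamma(hk-t_*)/4}\quad(hk\ge t_*). \tag{3}
$$

*Proof.* Let $b_k=1+\|x_k\|_\infty$. Define the accumulated distance and damping by

$$
D_{k+1}=D_k+hb_k^p,\qquad \Gamma_{k+1}=\Gamma_k+h\gamma/b_k,
$$

with $D_0=\max\{1,2^{p+1}d/\gamma\}$ and $\Gamma_0=0$.

*Local energy estimate.* Fix a time $k$ and a site $i$, and take $R=2KD_k$ in Lemma 3.1. The lemma applies at each step $j<k$ with $\bar w=Kb_j^p$, and the exponents $3hKb_j^p/R$ sum to at most $3/2$. Together with (2), this gives

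$$
\|\Lambda x_k\|_2\le e^{3/2-\Gamma_k}\|\Lambda x_0\|_2.
$$

The left side bounds the amplitude at site $i$. By (A1),

$$
\|\Lambda x_0\|_2^2\le\rho^2\nu R^d\sum_{m\ge1}m^de^{-2(m-1)}.
$$

Since $i$ is arbitrary, there is $c_1=c_1(d,\nu,K)\ge1$ such that

$$
\|x_k\|_\infty\le E_k:=c_1\rho\,D_k^{d/2}e^{-\Gamma_k},\qquad k\ge0. \tag{4}
$$

*Large amplitudes.* Put $v_k=e^{-(p+1)\Gamma_k}$ and $Q=2(2c_1\rho)^{p+1}/\gamma$. Suppose $E_k>1$. Then $b_k\le2E_k$, and $d(p+1)\le2$ implies

$$
b_k^{p+1}\le(2c_1\rho)^{p+1}D_kv_k.
$$

The increment $\Gamma_{k+1}-\Gamma_k=\gamma(D_{k+1}-D_k)/b_k^{p+1}$ lies in $[0,1]$. Using $1-e^{-s}\ge s/2$ on that interval, we obtain

$$
v_k-v_{k+1}\ge\frac{v_k}{2}(\Gamma_{k+1}-\Gamma_k)
\ge\frac{D_{k+1}-D_k}{QD_k}\ge\frac1Q\log\frac{D_{k+1}}{D_k}.
$$

The decrements of $v_k$ sum to at most $1$. Hence $D_k\le D_0e^Q$ up to and including the first index $k_1$ with $E_{k_1}\le1$. Since $D_k\ge hk$, this index is finite, and

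$$
hk_1\le D_0e^Q,\qquad \max_{k\le k_1}E_k\le c_1\rho(D_0e^Q)^{d/2}. \tag{5}
$$

*Small amplitudes.* If $E_k\le1$, then $b_k\le2$, so

$$
\log\frac{E_{k+1}}{E_k}\le\frac d2\cdot\frac{2^ph}{D_0}-\frac{h\gamma}2\le-\frac{h\gamma}4.
$$

By induction, $E_k\le e^{-\gamma h(k-k_1)/4}$ for all $k\ge k_1$. Both bounds in (5) are at most $\exp(c\rho^{p+1})$ for a suitable $c$, and (3) follows from (4). ∎

### B. Sharpness of the Condition

Orthogonality of $U$ and (2) show that, on any graph, the peak amplitude is at most $\rho\sqrt n$ and the unit ball is reached in time $O(\rho\sqrt n)$. The next theorem shows that both orders are attained above the threshold. The construction passes energy along one edge at a time, in the spirit of the gates used by Tao [15].

**Theorem 3.2.** *Let $d>1$, $p\in[0,1]$, $d(p+1)\ge2$, and $\kappa_i=\bar u_i=1$. There exist $\nu,K,\bar K,c_2,\rho_0$, depending only on $d$ and $p$, with the following property.*

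*Let $\rho\ge\rho_0$, and let $m\ge1$ be an integer, subject to $m\le\rho^{p+1}/128$ if $d(p+1)=2$. Then there is a network satisfying (A1)–(A3) with $2^m\le n\le c_22^m$, and an initial state with $\|x_0\|_\infty=\rho$, such that for all sufficiently small $h$,*

$$
\|x_k\|_\infty\ge\tfrac12\rho\,2^{m/2}
$$

*whenever $hk$ lies in a certain interval of length $\frac13\rho\,2^{m/2}$. For $d=2$, the graph may be taken to be a square grid.*

*Proof.* *The graph.* Take a complete binary tree of height $m$, with its leaves at height $0$. Replace each edge between heights $\ell$ and $\ell+1$ by a path of $2^{\lfloor\ell/d\rfloor}$ edges, called a path of level $\ell$. Since $d>1$, a subtree of height $\ell$ has

$$
1+\sum_{l<\ell}2^{\ell-l}2^{\lfloor l/d\rfloor}=O(2^\ell)
$$

vertices.

Given $R\ge1$, let $\ell$ be the first level whose paths are longer than $2R$, or $\ell=m$ if there is none. Then $2^\ell\le2(4R)^d$. A ball of radius $R$ contains no entire path of level at least $\ell$. It therefore lies in one subtree of height $\ell$ together with at most three paths, and it meets each path in at most $2R+1$ vertices. This proves (A1).

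For $d=2$, the lengths $1,1,2,2,4,4,\dots$ are those of the standard H-tree, a subgraph of a square grid with $O(2^m)$ sites. The remaining grid sites can be given zero state and no coupling.

*The coupling.* Let layer $j$ consist of the vertices at distance $j$ from the leaves below them, and let $j_*$ be the layer of the root. If layer $j$ has $2^{m-\ell}$ vertices, put $a_j=\rho2^{\ell/2}$. Thus $a_{j+1}/a_j\in\{1,\sqrt2\}$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a vertex $i$ in layer $j<j_*$, let $i'$ be its parent and $\bar z_i$ the mean state of its children, with $\bar z_i=0$ at a leaf. Set

$$
W_{i'i}=-W_{ii'}=a_j^p\,\chi(z_i)\,\chi(5-\bar z_i)\,\chi\bigl(8(z_i+z_{i'})/a_j\bigr). \tag{6}
$$

On the support of this function, $a_j\le16\|x\|_\infty$. Hence (A2) and (A3) hold with constants independent of $m$ and $\rho$.

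Choose $\rho_0\ge100$ so that

$$
32\sum_{j<j_*}a_j^{-(p+1)}\le32\rho^{-(p+1)}\sum_{\ell<m}2^{\ell(1/d-(p+1)/2)}\le\tfrac14. \tag{7}
$$

If $d(p+1)>2$, this is possible for all $m$ because the series converges. If $d(p+1)=2$, it follows from the restriction on $m$.

*Reduction to a path.* Consider the continuous-time loop $\dot x=W(x)x+\pi(x,\theta)$, starting from $\rho$ at the leaves and $0$ elsewhere. By symmetry, all vertices of layer $j$ have the same state, now written $z_j$, and the same value $\omega_j$ of (6). The states stay nonnegative, because $\omega_j=0$ when $z_j\le1$.

Put $\zeta_j=z_j/a_j$ and $\Omega_j=(a_{j+1}/a_j)\omega_j$. Then

$$
\dot\zeta_j=\Omega_{j-1}\zeta_{j-1}-\Omega_j\zeta_{j+1}-\frac{\tanh z_j}{a_j},\qquad \sum_j\zeta_j^2\le1, \tag{8}
$$

where terms with indices out of range are zero. We claim that for each $j\le j_*$ there is a time $t_j$ at which

$$
z_l=0\ \ (l>j),\qquad z_{j-1}\le4,\qquad z_l\le3\ \ (l\le j-2),\qquad
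\zeta_j^2\ge1-32\sum_{l<j}a_l^{-(p+1)}. \tag{9}
$$

This holds at $t_0=0$. By (7), the last bound is at least $3/4$.

*One transfer.* Assume (9) for some $j<j_*$, and write $a=a_j$. Let $t_{j+1}$ be the first later time at which $z_j=4$. We work on the interval $[t_j,\min\{t_{j+1},t_j+4a^{-p}\}]$.

Since $z_j\ge4$, we have $\omega_{j+1}=0$, so the layers above $j+1$ stay at zero. For $l\le j-2$, the last factor of (6) vanishes while $z_l+z_{l+1}\le8$. As long as this holds, $z_0,\dots,z_{j-1}$ receive no input and do not increase. It therefore holds on the whole interval.

By (8), $V=\zeta_j^2+\zeta_{j+1}^2$ satisfies $\dot V\ge-4/a$. Thus

$$
V\ge\zeta_j(t_j)^2-16a^{-(p+1)}\ge\tfrac12. \tag{10}
$$

In particular $z_j+z_{j+1}\ge a/4$, and so $\omega_j=a^p\chi(5-z_{j-1})$.

Next, $\dot z_j\ge-a^pa_{j+1}-1\ge-2a^{p+1}$. Hence $z_j\ge\frac{\sqrt3}2a-6\ge a/2$ during the first $3a^{-(p+1)}$ units of time. Whenever $z_{j-1}\ge3$ in this period, all three cutoffs in $\omega_{j-1}$ equal one, and

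$$
\dot z_{j-1}\le-a_{j-1}^p\,a/2\le-a^{p+1}/3.
$$

After this period, therefore, $z_{j-1}\le3$ and $\omega_j=a^p$.

Let $\alpha\in[0,\pi/2]$ be the polar angle of $(\zeta_j,\zeta_{j+1})$. We now have $\Omega_{j-1}\zeta_{j-1}\le6a^{p-1}$, so (8) and (10) give

$$
\dot\alpha\ge\Omega_j-\frac{a^{-1}+\Omega_{j-1}\zeta_{j-1}}{V}\ge a^p-14a^{p-1}\ge\tfrac12a^p.
$$

The interval thus has length at most $(\pi+3/a)a^{-p}<4a^{-p}$, so it ends at $t_{j+1}$. At that time, (10) and $p\le1$ give

$$
\zeta_{j+1}^2=V-16a^{-2}\ge\zeta_j(t_j)^2-32a^{-(p+1)}.
$$

This proves (9) for $j+1$.

*The root.* At time $t_{j_*}$ the root has amplitude at least $\frac{\sqrt3}2\rho2^{m/2}$, and its amplitude decreases at rate at most $1$. Since $\frac{\sqrt3}2-\frac13>\frac12$, the conclusion holds in continuous time with a strict margin.

For the fixed network, (1) is a consistent one-step scheme for a smooth vector field, and its iterates stay in a Euclidean ball. It converges uniformly on bounded time intervals as $h\to0$, which completes the proof. ∎

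**Remark 3.1.** Under Theorem 3.1, the cost per site $\mathcal J/n$ is bounded independently of $n$ and $h$. In the examples with $d(p+1)>2$, it is at least of order $\sqrt n$. When $d(p+1)=2$ and $d>1$, taking $m=\lfloor\rho^{p+1}/128\rfloor$ shows that the exponential in Theorem 3.1 is necessary.

**Remark 3.2.** Theorem 3.2 concerns the class (A1)–(A3) and bounds that are uniform in both $n$ and $h$. Its couplings are not polynomial, and the sampling periods it allows depend on $n$. It is a statement about stability and gives no lower bound on the iteration count of a solver.

## IV. Parallel Policy Gradient with Work Linear in the Size

Throughout this section, assume (A1)–(A3), $d(p+1)\le2$, and $\|x_0\|_\infty\le\rho$ with $\rho\ge1$. A constant is *uniform* if it depends only on $\rho$, $r$, the bounds defining $\Theta$, and the data in (A1)–(A3). In particular, it does not depend on $n$, $T$, or $h$. The symbol $\lesssim$ and the $O$-notation hide uniform constants.

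### A. Spatial Decay of Sensitivities

To compare the network with a part of it, attach a switch $\tau_i\in[0,1]$ to each site and replace $W(x)$ by

$$
W^\tau(x)=P_\tau W(P_\tau x)P_\tau,\qquad P_\tau=\operatorname{diag}(\tau).
$$

Write $\vartheta=(\theta,\tau)$. The original network corresponds to $\tau\equiv1$. Each $W^\tau$ satisfies (A2) with the same constants, so Theorem 3.1 gives uniform $b$ and $\bar S$ such that

$$
\|x_k\|_\infty\le b-1,\qquad\sum_{k\ge0}h\|x_k\|_\infty\le\bar S. \tag{11}
$$

For a matrix $M$ whose rows and columns are attached to sites, let $\|M\|_\mu$ be the largest row or column sum of the numbers $|M_{ij}|e^{\mu\operatorname{dist}(i,j)}$. This norm is submultiplicative and invariant under transposition. It dominates the operator norms induced by $\|\cdot\|_\infty$ and $\|\cdot\|_2$.

**Lemma 4.1.** *There are uniform $\mu,L>0$ such that the following hold for $\|x\|_\infty\le b$ and all $\vartheta$.*

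*(i) The matrices $\nabla_xF$ and $\nabla_\vartheta F$ are $hL$-Lipschitz in $x$, from $\|\cdot\|_\infty$ to $\|\cdot\|_\mu$. At $x=0$ they equal $I-h\operatorname{diag}(\kappa)$ and $0$, respectively.*

*(ii) For every $\lambda\in\mathbb R^n$, $\|\nabla^2_{(x,\vartheta)}(\lambda^\top F)\|_\mu\le hL\|\lambda\|_\infty$.*

*Proof.* Let $G=(I-\frac h2W^\tau(x))^{-1}$ and $R=\max\{1,2K(1+b)^p/\kappa_{\max}\}$. Lemma 3.1 gives $|G_{ij}|\le2e^{-\operatorname{dist}(i,j)/R}$. With $\mu=1/(2R)$, assumption (A1) yields $\|G\|_\mu\lesssim1$.

Consequently $y=F(x,\vartheta)$ satisfies $\|y\|_\infty\lesssim1$. It solves

$$
y=x+h\Psi(x,y,\vartheta),\qquad \Psi=\pi+\tfrac12W^\tau(x)(x+h\pi+y). \tag{12}
$$

By (A3), $\Psi_i$ depends only on variables within distance two of $i$, and its first and second derivatives are uniformly bounded on the relevant set. Its Jacobians are therefore uniformly bounded and uniformly Lipschitz in $\|\cdot\|_\mu$. Differentiating (12) and using $G=I+hG\nabla_y\Psi$ gives

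$$
\nabla_xF=I+hG(\nabla_x\Psi+\nabla_y\Psi),\qquad\nabla_\vartheta F=hG\nabla_\vartheta\Psi.
$$

Thus $y$ is uniformly Lipschitz in $x$. So is $G$, by the identity

$$
G(x)-G(x')=\tfrac h2G(x)\bigl(W^\tau(x)-W^\tau(x')\bigr)G(x').
$$

This proves the Lipschitz bounds. The values at $x=0$ follow from $W(0)=0$ and $\pi(0,\theta)=0$.

For (ii), let $Z$ be the Jacobian of $(x,\vartheta)\mapsto(x,F,\vartheta)$, so that $\|Z\|_\mu\lesssim1$. Differentiating (12) twice gives

$$
\nabla^2(\lambda^\top F)=h\,Z^\top\Bigl(\sum_i(G^\top\lambda)_i\nabla^2\Psi_i\Bigr)Z.
$$

The middle matrix has entries $O(\|\lambda\|_\infty)$, and they vanish beyond distance four. This proves (ii). ∎

By part (i), $\|\nabla_xF(x)\|_\mu\le1-h\gamma+hL\|x\|_\infty$. Put $C=e^{L\bar S}$. Then (11) gives

$$
\|\nabla_xF(x_{k+\ell-1})\cdots\nabla_xF(x_k)\|_\mu\le Ce^{-\gamma h\ell}. \tag{13}
$$

Let $x_k(s)$ be the trajectory from $sx_0$, where $0\le s\le1$. Applying (13) to it and integrating in $s$ yields

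$$
\|\partial_sx_k(s)\|_\infty\le C\rho e^{-\gamma hk},\qquad\|x_k\|_\infty\le C\rho e^{-\gamma hk}. \tag{14}
$$

The *patch* of radius $w\ge1$ at site $i$ is the closed loop on the ball $B(i,w)$, obtained by setting all outside states to zero in $W$ and deleting the edges that leave the ball. Let $\mathcal J_T^{i,w}$ be its cost from the restriction of $x_0$.

**Theorem 4.1.** *Under the assumptions of this section, there is a uniform $H$ such that*

$$
\|\nabla_\vartheta\mathcal J_T\|_\infty\le H,\qquad
\|\nabla_\vartheta\mathcal J-\nabla_\vartheta\mathcal J_T\|_\infty\le He^{-\gamma hT},\qquad
\|\nabla_\vartheta^2\mathcal J_T\|_\mu\le H.
$$

*For the original network and every site $i$,*

$$
\|\nabla_{\theta_i}\mathcal J_T-\nabla_{\theta_i}\mathcal J_T^{i,w}\|_\infty\le He^{-\mu w}. \tag{15}
$$

*Proof.* *First derivatives.* The sensitivity $S_k=\partial x_k/\partial\vartheta$ and the costate $\lambda_k$ satisfy

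$$
S_{k+1}=\nabla_xF(x_k)S_k+\nabla_\vartheta F(x_k),\qquad
\lambda_k=\nabla_xl(x_k)+\nabla_xF(x_k)^\top\lambda_{k+1}, \tag{16}
$$

with $S_0=0$ and $\lambda_{T+1}=0$. The first derivatives of $l$ are $O(h\|x\|_\infty)$. Lemma 4.1, (13), and (14) therefore give

$$
\|S_k\|_\mu\lesssim hk\,e^{-\gamma hk}\lesssim e^{-\gamma hk/2},\qquad\|\lambda_k\|_\infty\lesssim e^{-\gamma hk}.
$$

The $k$-th term of $\nabla_\vartheta\mathcal J_T=\sum_k(S_k^\top\nabla_xl+\nabla_\vartheta l)$ is $O(he^{-\gamma hk})$ in the maximum norm. Summing proves the first two bounds.

*Second derivatives.* Let $Z_k$ be the Jacobian of $\vartheta\mapsto(x_k,\vartheta)$. Differentiate the state recursion twice and sum against the costate. The terms containing second derivatives of $x_k$ telescope, leaving

$$
\nabla^2_\vartheta\mathcal J_T=\sum_{k=0}^TZ_k^\top\,\nabla^2_{(x,\vartheta)}\bigl(l+\lambda_{k+1}^\top F\bigr)(x_k,\vartheta)\,Z_k,
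$$

where $\lambda_{k+1}$ is held fixed in the differentiation.

The Hessian of $l$ is block diagonal by sites. Its $xx$ entries are $O(h)$, and its other entries are $O(h\|x\|_\infty)$. With Lemma 4.1(ii), the $k$-th term is $O(he^{-\gamma hk})$ in $\|\cdot\|_\mu$. This proves the third bound.

*Localization.* When $\tau$ is the indicator of $B(i,w)$, the patch evolves independently of the other sites. The cost is additive over sites, so its derivative in $\theta_i$ equals $\nabla_{\theta_i}\mathcal J_T^{i,w}$.

Now move $\tau$ linearly to $\tau\equiv1$. Only switches at distance greater than $w$ from $i$ change, each at unit speed. The Hessian bound then gives (15). ∎

### B. Convergence of the GN Iterations with Equilibrium Initialization

We use the full GN step of [1], [2], and reach its basin by standard continuation [16] in the initial state. Start from $\xi_k=0$. Before step $q=1,2,\dots$, set $\xi_0=\min\{1,q/q_0\}\,x_0$. Then replace $\xi$ by the solution of

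$$
\xi^+_{k+1}=F(\xi_k)+\nabla_xF(\xi_k)(\xi_k^+-\xi_k),\qquad\xi_0^+=\xi_0, \tag{17}
$$

which takes one associative scan. After the last step, one more scan evaluates the costate recursion in (16) along $\xi$. Call its solution $\phi$, and return

$$
g=\sum_{k=0}^T\bigl(\nabla_\theta l(\xi_k)+\nabla_\theta F(\xi_k)^\top\phi_{k+1}\bigr). \tag{18}
$$

**Theorem 4.2.** *Under the assumptions of this section, there is a uniform integer $q_0$ such that, for every $j\ge0$, after $q_0+j$ steps,*

$$
\max_{k\le T}\|\xi_k-x_k\|_\infty\le2^{-2^j},\qquad\|g-\nabla_\theta\mathcal J_T\|_\infty\lesssim2^{-2^j}.
$$

*The same bounds hold on every patch.*

*Proof.* Put $\delta=\min\{1,\gamma/(3CL)\}$ and $\|e\|_*=\max_ke^{\gamma hk/4}\|e_k\|_\infty$.

*One step.* Let $e$ be the error relative to the exact trajectory from $\xi_0$, and suppose $\|e\|_*\le\delta$. Since $L\delta\le\gamma/2$, the argument for (13) bounds every product of $\ell$ consecutive Jacobians along $\xi$ by $Ce^{-\gamma h\ell/2}$. The new error satisfies $e_0^+=0$ and

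$$
e^+_{k+1}=\nabla_xF(\xi_k)e_k^++\bigl[F(\xi_k)-F(\xi_k-e_k)-\nabla_xF(\xi_k)e_k\bigr].
$$

The bracket has maximum norm at most $\frac{hL}2\|e_k\|_\infty^2$. Unrolling the recursion gives

$$
e^{\gamma hk/4}\|e_k^+\|_\infty\le\frac{CL}2\,e^{\gamma h/2}\,hk\,e^{-\gamma hk/4}\|e\|_*^2\le\frac{3CL}{2\gamma}\|e\|_*^2.
$$

Thus $\|e^+\|_*\le\|e\|_*^2/(2\delta)$.

*Continuation.* Take $q_0=\lceil2C\rho/\delta\rceil$. By (14), consecutive target trajectories differ by at most $\delta/2$ in $\|\cdot\|_*$. By induction, the error is at most $\delta$ before each of the first $q_0$ steps and at most $\delta/2$ after it. After $j$ further steps, it is at most $2\delta\,4^{-2^j}\le2^{-2^j}$.

*Gradient error.* Subtracting the two costate recursions gives

$$
\phi_k-\lambda_k=\nabla_xF(\xi_k)^\top(\phi_{k+1}-\lambda_{k+1})+O(h\|e_k\|_\infty).
$$

Hence $\|\phi_k-\lambda_k\|_\infty\lesssim e^{-\gamma hk/4}\|e\|_*$. By Lemma 4.1(i), the $k$-th term of (18) differs from its exact value by $O(he^{-\gamma hk/4}\|e\|_*)$. These errors sum to $O(\|e\|_*)$.

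All the estimates are uniform in $\tau$. Taking $\tau$ to be the indicator of a ball proves the statement for patches. ∎

### C. Work and Number of Policy Updates

Theorems 4.1 and 4.2 allow the scan over the whole network to be replaced by a batch of small scans.

**Algorithm 1: Patchwise policy gradient**

*Input:* $x_0$, $\theta$, horizon $T$, radius $w$, refinement count $j$.

For every site $i$, in parallel:

1. Form the patch on $B(i,w)$.
2. Apply $q_0+j$ steps of (17) to the patch, starting from the equilibrium.
3. Evaluate (18) on the patch and return the two components belonging to $\theta_i$.

**Corollary 4.1.** *Under the assumptions of this section, let $0<\varepsilon\le1/10$. With suitable $w=O(\log(1/\varepsilon))$ and $j=O(\log\log(1/\varepsilon))$, Algorithm 1 returns $\nabla_\theta\mathcal J_T$ with error at most $\varepsilon$ in every component. It uses $O(\log\log(1/\varepsilon))$ rounds of scans, each of depth $O(\log T)$ in operations on patch matrices. If the entries of $W$ and $\pi$ and their first derivatives have unit cost, the total work is*

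$$
O\bigl(nT\log^{3d}(1/\varepsilon)\log\log(1/\varepsilon)\bigr).
$$

*Proof.* By (15) and Theorem 4.2, the error is $O(e^{-\mu w}+2^{-2^j})$. There are $n$ patches, each with at most $\nu w^d$ sites. Forming the Jacobians and performing one dense scan costs $O(Tw^{3d})$ per patch. ∎

Finally, let $x_0$ have any distribution supported in $\{\|x\|_\infty\le\rho\}$, and put $\bar{\mathcal J}=\mathbb E\,\mathcal J$. We measure stationarity by

$$
\mathcal U(\theta)=H\bigl[\theta-\operatorname{Proj}_\Theta\bigl(\theta-H^{-1}\nabla_\theta\bar{\mathcal J}(\theta)\bigr)\bigr].
$$

**Corollary 4.2.** *In the setting of Corollary 4.1, let $N=\lceil\varepsilon^{-2}\rceil$ and $T\ge\log(1/\varepsilon)/(\gamma h)$. Run projected gradient descent with step size $1/H$, averaging Algorithm 1 over $N$ fresh independent initial states at each update. Then the iterates $\theta^{(\ell)}$ satisfy*

$$
\frac1N\sum_{\ell=0}^{N-1}\frac{\mathbb E\|\mathcal U(\theta^{(\ell)})\|_2^2}{n}\lesssim\varepsilon^2.
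$$

*Proof.* By Theorem 4.1, $\nabla_\theta\bar{\mathcal J}$ is $H$-Lipschitz in the Euclidean norm. By (14), $0\le\bar{\mathcal J}\lesssim n$.

Let $\epsilon_\ell$ be the gradient error at update $\ell$. In each of its $2n$ components, the algorithmic and truncation errors are $O(\varepsilon)$, and the sampling variance is at most $H^2/N$. Thus $\mathbb E\|\epsilon_\ell\|_2^2\lesssim n\varepsilon^2$.

For a function with $H$-Lipschitz gradient on a compact convex set, the inexact descent inequality proved in [1, Corollary 3.2] reads

$$
\bar{\mathcal J}(\theta^{(\ell+1)})-\bar{\mathcal J}(\theta^{(\ell)})\le-\frac1{2H}\bigl(\|\mathcal U(\theta^{(\ell)})\|_2^2-\|\epsilon_\ell\|_2^2\bigr).
$$

Take expectations, sum over $\ell<N$, and divide by $nN$. ∎

## V. Conclusions

For initial states bounded at each site, the saturated Lorenz-96 loop is stable uniformly in its size and sampling period. Its policy gradient can be computed with work linear in the size, and with a number of scans independent of the size, the horizon, and the sampling period. The ring lies exactly at the threshold $d(p+1)=2$ for such stability guarantees: with the same controller and couplings of linear growth, they can fail for every growth exponent $d>1$.

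The constants obtained here are very large, and we have not measured practical running times. We do not know whether the bound $\exp(O(\rho^2))$ is attained by Lorenz-96 itself. The threshold at a fixed sampling period, and the threshold for quadratic plants, are also left open.

## References

[1] A. Nguyen and L. Cui, "Parallel policy-gradient method for parameter optimization of nonlinear feedback controllers," arXiv:2609.14114, 2026.

[2] Y. H. Lim, Q. Zhu, J. Selfridge, and M. F. Kasim, "Parallelizing non-linear sequential models over the sequence length," in *Proc. ICLR*, 2024.

[3] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. W. Linderman, "Predictability enables parallelization of nonlinear state space models," arXiv:2508.16817, 2025.

[4] Z. Lu et al., "Towards a modern theory of time parallelization for nonlinear ODEs," arXiv:2612.35749, 2026.

[5] X. Gonzalez, A. Warrington, J. T. H. Smith, and S. W. Linderman, "Towards scalable and stable parallelization of nonlinear RNNs," in *Proc. NeurIPS*, 2024.

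[6] I. C. Tanoh and S. W. Linderman, "Parallel Broyden methods for efficiently evaluating nonlinear state space models," arXiv:2611.13523, 2026.

[7] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning for multiagent networked systems," *Oper. Res.*, vol. 70, 2022.

[8] D. Wang, P. Dai, W. Yu, and W. Ren, "Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces," arXiv:2607.18554, 2026.

[9] S. Marx, Y. Chitour, and C. Prieur, "Stability analysis of dissipative systems subject to nonlinear damping via Lyapunov techniques," arXiv:1808.05370, 2018.

[10] T. Gallay and S. Slijepčević, "Distribution of energy and convergence to equilibria in extended dissipative systems," arXiv:1212.1573, 2012.

[11] S. Slijepčević, "The energy flow of dissipative systems on infinite lattices," arXiv:1301.3304, 2013.

[12] R. L. Dobrushin and J. Fritz, "Non-equilibrium dynamics of one-dimensional infinite particle systems with a hard-core interaction," *Commun. Math. Phys.*, vol. 55, 1977.

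[13] E. Caglioti, C. Marchioro, and M. Pulvirenti, "Non-equilibrium dynamics of three-dimensional infinite particle systems," *Commun. Math. Phys.*, vol. 215, 2000.

[14] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

[15] T. Tao, "Finite time blowup for an averaged three-dimensional Navier–Stokes equation," *J. Amer. Math. Soc.*, vol. 29, 2016.

[16] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*. Springer, 1990.
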